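# A Square-Root Law for Proximal Block Descent on Polyak–Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a function on $\mathbb R^n$ with smoothness matrix $M$ and Polyak–Łojasiewicz (PL) parameter $\mu$, coordinate descent with importance sampling halves the optimality gap in $O(\sum_i M_{ii}/\mu)$ steps. When a separable regularizer is added, the bound of Csiba and Richtárik becomes $O(n\max_i M_{ii}/\mu)$. We study how much of this loss is necessary. We take the regularizer to be convex, use the subgradient form of the PL inequality, and let $M$ bound the curvature of the smooth part from both sides.

We introduce a constant $\Gamma$, which for diagonal $M$ equals $\sqrt{\max_j M_{jj}}\sum_i\sqrt{M_{ii}}$. For every $M\succ0$, every block size $\tau$ and every $\mu\le\Gamma/(400n)$, the best worst-case complexity of proximal block descent, over all block selection rules and coordinate-wise stepsizes, is $\Theta(\max\{\lambda_{\max}(M),\Gamma/\tau\}\,\mu^{-1}\log(1/\epsilon))$ for small relative error $\epsilon$. For diagonal $M$ with sufficiently many entries comparable to the largest, and $\mu$ below a small multiple of $\Gamma/n$, every randomized algorithm needs $\Omega(\Gamma/\mu)$ partial derivatives to halve the gap, even if the regularizer is a box constraint. If $M$ bounds the curvature only from above, no block selection rule improves the linear rate of Csiba and Richtárik by more than a constant factor for small $\mu$.

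## 1 Introduction

Coordinate methods are attractive partly because their cost can depend on the average curvature along the coordinates instead of the largest one. Consider the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),$$

where $f$ is smooth with respect to a matrix $M\succ0$ and may be nonconvex. Write $\xi(x):=F(x)-\min F$ for the optimality gap and $L:=\lambda_{\max}(M)$.

Csiba and Richtárik [3] analyze block descent with an arbitrary block selection rule under PL inequalities. For $g=0$, importance sampling and greedy selection halve the gap in $O(\operatorname{tr}M/\mu)$ coordinate steps. For $g\ne0$, their table of rates has no entry for importance sampling, and the greedy bound is $O(n\max_iM_{ii}/\mu)$. The two bounds can differ by a factor of order $n$.

For convex $f$, Lee and Wright [7] later showed that nonuniform sampling recovers the dependence on $\operatorname{tr}M$. So neither nonconvexity nor a regularizer removes the benefit of importance sampling on its own. We show that together they remove part of it: for diagonal $M$, the cost of coordinate $i$ rises from $M_{ii}$ to $\sqrt{LM_{ii}}$.

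### 1.1 Contributions

Throughout, $g$ is convex. In (i)–(iii), $M$ bounds the curvature of $f$ from both sides, and the PL inequality is in subgradient form. The constant $\Gamma=\Gamma(M)$ is defined in Section 3.4, and $\Gamma_\tau:=\max\{L,\Gamma/\tau\}$.

**(i) Upper bound.** With blocks of size $\tau$ and suitable stepsizes, a new importance sampling and greedy minibatches both halve the gap in $O(n/\tau+\Gamma_\tau/\mu)$ iterations. We also give rates for weakly PL and general nonconvex functions (Theorem 5).

**(ii) Lower bound for all block selection rules.** For every $M$, every $\tau$ and every $\mu\le\Gamma/(400n)$, the linear rate in (i) is optimal up to an absolute constant among all selection rules and coordinate-wise stepsizes (Theorem 6).

**(iii) Lower bound for all algorithms.** Let $C$ be a large absolute constant. Suppose that $M$ is diagonal, $\mu\le\Gamma/(Cn)$, and at least $C(L/\mu)^2\log n$ entries of $M$ exceed $L/4$. Then every randomized algorithm needs $\Omega(\Gamma/\mu)$ partial derivatives to halve the gap on some box-constrained problem (Theorem 8).

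**(iv) One-sided smoothness.** Under the assumptions of [3], which bound curvature only from above, their proximal linear rate is optimal among block selection rules for every $M$ and all small $\mu$ (Corollary 7).

| setting | coordinate steps to halve the gap | source |
|---|---|---|
| $g=0$ | $\sum_iM_{ii}/\mu$ | [3] |
| $f$ convex, quadratic growth | $n+\sum_iM_{ii}/\mu$ | [7] |
| $-M\preceq\nabla^2f\preceq M$ | $n+\sqrt L\sum_i\sqrt{M_{ii}}/\mu$ | Theorem 5; lower bounds in Theorems 6 and 8 |
| only $\nabla^2f\preceq M$, PL as in [3] | $nL/\mu$ | [3, 6]; lower bound in Corollary 7 |

*Table 1: Upper bounds for diagonal $M$, up to absolute constants. The lower bounds hold under the conditions in (ii)–(iv).*

### 1.2 Outline

Section 2 gives a motivating example and reviews earlier work. Section 3 introduces the general setup. Section 4 contains the upper bounds, and Sections 5 and 6 the lower bounds. The longer proofs are in the appendices.

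### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2:=x^\top Mx$, and $[n]:=\{1,\dots,n\}$. The vector $u_{[S]}$ agrees with $u$ on $S$ and is zero elsewhere. Inequalities between vectors are entrywise. The function $\iota_{\mathcal B}$ is $0$ on $\mathcal B$ and $+\infty$ outside it.

## 2 Coordinate Descent with One Stiff Coordinate

### 2.1 An example

Let $M=\operatorname{diag}(L,1,\dots,1)$ with $L\gg1$, and take

$$f(x)=-\sqrt L\;x_1\,\frac{x_2+\dots+x_n}{\sqrt{n-1}},\qquad g(x)=\frac{\sqrt L+\mu}{2}\|x\|^2.$$

Then $-M\preceq\nabla^2f\preceq M$, and $F$ is $\mu$-strongly convex. The coupling with $x_1$ cancels almost all the curvature of $g$ in one direction, which involves every coordinate. Yet along each coordinate axis $F$ has curvature $\sqrt L+\mu$, although $M_{ii}=1$ for $i\ge2$.

This suggests charging $\sqrt{LM_{ii}}$ for coordinate $i$. The rest of the paper makes the suggestion precise.

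### 2.2 Brief literature review

Importance sampling for coordinate descent goes back to Nesterov [10]. Karimi, Nutini and Schmidt [6] introduced the proximal PL inequality, related it to the subgradient form, and analyzed uniform proximal coordinate descent. The closest works to ours are [3] and [7].

Lee and Wright [7] also report a gain from nonuniform sampling for nonconvex $f$. There, as in [13], stationarity is measured by the length of a proximal step, which can be short merely because the feasible set is thin. Square-root probabilities are known from accelerated methods for convex problems [1, 11], and other fractional powers appear for composite inclusions [12]. Our methods use no acceleration.

Lower bounds for full-gradient methods are known for stationary points [2], PL functions [15] and other PL exponents [8]. They do not address the dependence on the individual $M_{ii}$.

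We borrow three ideas. Testing stationarity at the endpoint of a proximal step is standard in error bound theory [5, 6]. Lemma 9 is a variant of Maurey's factorization theorem [9]. Chains of hidden random directions come from [2, 14].

## 3 General Setup

### 3.1 Smoothness and separability

**Assumption 1.** Each $g_i$ is proper, closed and convex, $F$ attains its minimum, and

$$\|\nabla f(x)-\nabla f(y)\|_{M^{-1}}\le\|x-y\|_M,\qquad x,y\in\mathbb R^n.\tag{1}$$

For twice continuously differentiable $f$, condition (1) says that $-M\preceq\nabla^2f\preceq M$. Integrating (1) gives

$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tfrac12\|u\|_M^2.\tag{2}$$

The smoothness assumption of [3] is (2) without the absolute value. We call it *one-sided $M$-smoothness*.

### 3.2 Algorithm

**Algorithm 1 (proximal block descent).** Start at $x^0\in\operatorname{dom}g$. At iteration $k$, choose a block $S_k\subseteq[n]$ with $|S_k|\le\tau$ and weights $h_i^k>0$. For $i\in S_k$ set

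$$x_i^{k+1}=x_i^k+\arg\min_{u\in\mathbb R}\Big\{\nabla_if(x^k)u+\tfrac12h_i^ku^2+g_i(x_i^k+u)\Big\},$$

and leave the other coordinates unchanged.

For $g\neq0$, the method of [3] is the case $h_i^k=L_\tau$. Here $L_\tau$ is the largest eigenvalue of any $\tau\times\tau$ principal submatrix of $M$.

### 3.3 PL inequalities

Let

$$s(x):=\tfrac12\operatorname{dist}^2\big(0,\nabla f(x)+\partial g(x)\big),$$

with $s(x)=+\infty$ if $\partial g(x)$ is empty.

**Definition 2.** $F$ is *strongly PL* with parameter $\mu>0$ if $s(x)\ge\mu\,\xi(x)$ on $\operatorname{dom}g$. It is *weakly PL* with parameter $\rho>0$ if $s(x)\ge\rho\,\xi(x)^2$ whenever $\xi(x)\le\xi(x^0)$.

In place of $s$, the definitions in [3] use

$$\lambda(x;\Lambda):=-\Lambda\min_u\Big\{\langle\nabla f(x),u\rangle+\tfrac\Lambda2\|u\|^2+g(x+u)-g(x)\Big\},$$

with $\Lambda=L$ or $\Lambda=L_\tau$. These two choices coincide for diagonal $M$. Convexity of $g$ gives $\lambda(x;\Lambda)\le s(x)$, so their inequalities imply ours. A converse is given in (5).

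### 3.4 The constant $\Gamma$

**Definition 3.** A positive vector $\ell\in\mathbb R^n$ is *admissible* if $LM\preceq\operatorname{diag}(\ell)^2$. Set

$$\Gamma:=\min\Big\{\sum_i\ell_i:\ \ell\text{ is admissible}\Big\},\qquad\Gamma_\tau:=\max\{L,\Gamma/\tau\}.$$

Admissibility forces $\ell_i\ge\sqrt{LM_{ii}}$, and $(L,\dots,L)$ is admissible. Therefore

$$L\le\operatorname{tr}M\le\sqrt L\sum_i\sqrt{M_{ii}}\le\Gamma\le nL.\tag{3}$$

For diagonal $M$, the minimizer is $\ell_i=\sqrt{LM_{ii}}$.

### 3.5 Generic descent lemma

Fix an admissible $\ell$ and $x\in\operatorname{dom}g$. Define

$$\delta_i(x):=-\min_{u\in\mathbb R}\Big\{\nabla_if(x)u+\tfrac12\ell_iu^2+g_i(x_i+u)-g_i(x_i)\Big\}.$$

Let $u_i$ be the minimizer, and put $\hat x:=x+u$.

**Lemma 4.** *Under Assumption 1, $F(x+u_{[S]})\le F(x)-\sum_{i\in S}\delta_i(x)$ for every $S\subseteq[n]$. Moreover,*

$$s(\hat x)\le4\sum_i\ell_i\delta_i(x),\qquad\xi(x)\le\xi(\hat x)+3\sum_i\delta_i(x).\tag{4}$$

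*Proof.* Put $D=\operatorname{diag}(\ell)$. Since $M^2\preceq LM\preceq D^2$ and the square root is operator monotone, $M\preceq D$. The first claim now follows from (2).

Strong convexity of the scalar problems gives $\ell_iu_i^2\le2\delta_i$. Their optimality conditions give $-\nabla f(x)-Du\in\partial g(\hat x)$. By (1),

$$\|\nabla f(\hat x)-\nabla f(x)\|^2\le L\|u\|_M^2\le\|Du\|^2.$$

Hence $s(\hat x)\le2\|Du\|^2\le4\sum_i\ell_i\delta_i$. Finally, the lower bound in (2) gives

$$F(\hat x)\ge F(x)-\sum_i\delta_i-u^\top Du\ge F(x)-3\sum_i\delta_i.\qquad\square$$

Apply the lemma with $\ell_i=L$. If $F$ is strongly PL with $\mu\le L$, we obtain

$$\lambda(x;L)\ge\tfrac\mu7\,\xi(x).\tag{5}$$

Thus, up to a factor of 7 in $\mu$, our lower bounds also hold for the strongly PL class of [3] with $\Lambda=L$.

## 4 Square-Root Sampling and Greedy Minibatches

### 4.1 Block selection rules

Let $\ell^*$ attain the minimum in Definition 3, and set $\ell_i:=\sqrt2\min\{\ell_i^*,L\}$. This vector is admissible. Indeed, for $I=\{i:\ell_i^*\le L\}$ and any $u$,

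$$L\|u\|_M^2\le2L\|u_{[I]}\|_M^2+2L\|u-u_{[I]}\|_M^2\le\sum_i\ell_i^2u_i^2.$$

We run Algorithm 1 with $h_i^k=\ell_i$ and one of two rules.

- **Square-root sampling.** Draw $S_k$, independently of the past, with $|S_k|\le\tau$ and
$$\operatorname{Prob}(i\in S_k)=p_i:=\min\Big\{1,\ \frac\tau2\Big(\frac1n+\frac{\ell_i^*}\Gamma\Big)\Big\}.$$
Such a distribution exists because the polytope $\{p\in[0,1]^n:\sum_ip_i\le\tau\}$ has integer vertices.
- **Greedy minibatches.** Take the $\tau$ indices with the largest $\delta_i(x^k)$. This is the rule of [3] with new stepsizes.

The first rule needs at most $\tau$ partial derivatives per iteration. The second needs the whole gradient.

### 4.2 Convergence

**Theorem 5.** *Let Assumption 1 hold, let $\tau\in[n]$, and use either rule. Write $\xi_0:=\xi(x^0)$. Let $\epsilon>0$, with $\epsilon<\xi_0$ in (i) and (ii).*

*(i) If $F$ is strongly PL with parameter $\mu$, then*
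$$K\ge\Big(\frac{6n}\tau+\frac{12\Gamma_\tau}\mu\Big)\log\frac{\xi_0}\epsilon\quad\Rightarrow\quad\mathbf E[\xi(x^K)]\le\epsilon.$$

*(ii) If $F$ is weakly PL with parameter $\rho$, then*
$$K\ge\frac{12n}\tau\log\frac{\xi_0}\epsilon+\frac{48\Gamma_\tau}{\rho\epsilon}\quad\Rightarrow\quad\mathbf E[\xi(x^K)]\le\epsilon.$$

*(iii) Without any PL assumption,*
$$K\ge\frac{12\Gamma_\tau\xi_0}\epsilon\quad\Rightarrow\quad\frac1K\sum_{k<K}\mathbf E[s(\hat x^k)]\le\epsilon.$$

*Proof.* See Section A.1.

## 5 Lower Bound for Arbitrary Block Selection

### 5.1 The bound

In the next theorem, the blocks and weights may be chosen with complete knowledge of $F$.

**Theorem 6.** *Let $M\succ0$ and $0<\mu\le\Gamma/(400n)$. There are a concave quadratic $f$, a separable quadratic $g$ and a nonoptimal point $x^0$ with the following properties. Assumption 1 holds, and $F$ is strongly PL with parameter $\mu$. For every $\tau\in[n]$, every run of Algorithm 1 from $x^0$ satisfies*

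$$\xi(x^K)\ge\frac14\exp\Big(-\frac{1100\,\mu K}{\Gamma_\tau}\Big)\xi(x^0),\qquad K\ge0.$$

*Proof.* See Section A.2.

For such $\mu$ and for $\epsilon\le\xi_0/16$, Theorems 5 and 6 show that the optimal worst-case complexity of Algorithm 1 is

$$\Theta\Big(\frac{\Gamma_\tau}\mu\log\frac{\xi_0}\epsilon\Big).$$

In particular, the speedup from minibatching is linear up to $\tau=\Gamma/L$ and stops there.

### 5.2 Applications of Theorem 6

**One stiff coordinate.** For $M=\operatorname{diag}(n,1,\dots,1)$, the smooth and proximal bounds of [3] are of order $n/\mu$ and $n^2/\mu$. Under Assumption 1, the optimal order for Algorithm 1 is $n^{3/2}/\mu$.

**Correlated coordinates.** For $M=I+\mathbf 1\mathbf 1^\top$, admissibility implies $L\sum_i\ell_i^{-2}\le1$. Jensen's inequality then gives $\Gamma\ge n^2$, although $n\max_iM_{ii}=2n$. The coordinate bound of [3] therefore relies on its stronger PL inequality with $\Lambda=L_1$, and it fails for $\Lambda=L$.

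**One-sided smoothness.** The lower curvature bound in Theorem 5 cannot be dropped.

**Corollary 7.** *Let $M\succ0$, $\tau\in[n]$ and $0<\mu\le L_\tau/2800$. There is a problem with one-sided $M$-smooth $f$, convex separable $g$ and $\lambda(x;L_\tau)\ge\mu\,\xi(x)$ for all $x$, on which every run of Algorithm 1 from a suitable $x^0$ needs*

$$\Omega\Big(\frac{nL_\tau}{\tau\mu}\log\frac{\xi_0}\epsilon\Big)$$

*iterations to reach a gap $\epsilon\le\xi_0/16$.*

*Proof.* Apply Theorem 6 to the matrix $L_\tau I$, for which $\Gamma=nL_\tau$, with parameter $7\mu$. Inequality (5) for this matrix gives the required PL inequality. The resulting $f$ is concave, so it is one-sided $M$-smooth. $\square$

This matches the strongly PL column of [3, Table 2].

## 6 Lower Bound for Arbitrary Algorithms

### 6.1 The bound

Theorem 6 concerns Algorithm 1 only, and its example uses the curvature of $g$. We now remove both restrictions for diagonal matrices with many large entries.

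An *algorithm* knows $M$, $\mu$ and $g$, and may be randomized. It adaptively requests partial derivatives $\nabla_if(x)$ and values $f(x)$ at arbitrary points of $\mathbb R^n$, feasible or not. It then outputs a point $\bar x$.

**Theorem 8.** *There are absolute constants $C,c>0$ for which the following holds. Let $n\ge2$, let $M\succ0$ be diagonal, and let $0<\mu\le\Gamma/(Cn)$. Put $\kappa:=L/\mu$, and assume that at least $C\kappa^2\log n$ diagonal entries of $M$ exceed $L/4$.*

*Then there is a box $\mathcal B\ni0$ with the following property. For every algorithm that requests at most $Q_1$ partial derivatives and $Q_0$ values, where*

$$Q_1+Q_0\log\kappa\le c\,\frac{\sqrt L\sum_i\sqrt{M_{ii}}}\mu,$$

*there is an $f$ such that $F=f+\iota_{\mathcal B}$ satisfies Assumption 1, is strongly PL with parameter $\mu$, has $\xi(0)=1$, and*

$$\operatorname{Prob}\big(\xi(\bar x)>\tfrac12\big)\ge0.9.$$

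*Proof.* See Section A.3.

By Theorem 5 and Markov's inequality, square-root sampling with $\tau=1$ halves the gap with probability at least $0.9$ using $O(\Gamma/\mu)$ partial derivatives. Under the hypotheses of Theorem 8, it is therefore optimal for this task.

### 6.2 Applications of Theorem 8

**Importance sampling.** Fix $L>4$ and $\mu\le1/C$. Let $\lceil n/L\rceil$ diagonal entries equal $L$ and the rest equal 1. The hypotheses hold for all large $n$. The smooth and proximal bounds of [3] are of order $n/\mu$ and $nL/\mu$. The true cost of halving the gap is their geometric mean, $\Theta(n\sqrt L/\mu)$.

The next two consequences use the rescaling $F\mapsto a^2F(\cdot/a)$, which changes $\xi_0$ and preserves $M$ and $\mu$. Each requires the hypotheses of Theorem 8 for the indicated $\mu$.

**Weakly PL functions.** Take $\xi_0=2\epsilon$ and $\mu=2\rho\epsilon$. The instance is weakly PL with parameter $\rho$, and reaching gap $\epsilon$ takes $\Omega(\Gamma/(\rho\epsilon))$ partial derivatives. This matches Theorem 5(ii).

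**General nonconvex functions.** Take $\mu=2\epsilon/\xi_0$. Since $s\ge\mu\xi$, finding a point with $s(\bar x)\le\epsilon$ takes $\Omega(\Gamma\xi_0/\epsilon)$ partial derivatives. This matches Theorem 5(iii).

**What remains open.** We obtain the factor $\log(1/\epsilon)$, and lower bounds for matrices outside the scope of Theorem 8, only for Algorithm 1. When $L_\tau\ll L$, we also leave open the optimal rate under Assumption 1 and the stronger PL inequality with $\Lambda=L_\tau$.

## A Proofs

### A.1 Proof of Theorem 5

Put $\bar\delta(x):=\sum_ip_i\delta_i(x)$. By Lemma 4, the sampling rule decreases $F$ by at least $\bar\delta(x^k)$ in conditional expectation. So does the greedy rule, because it maximizes $\sum_{i\in S}\delta_i(x^k)$ over $|S|\le\tau$. Thus, with $e_k:=\mathbf E[\xi(x^k)]$,

$$d_k:=e_k-e_{k+1}\ge\mathbf E[\bar\delta(x^k)].$$

The definition of $p_i$ gives $1/p_i\le2n/\tau$ and $\ell_i/p_i\le\sqrt2\max\{L,2\Gamma/\tau\}\le3\Gamma_\tau$. Hence (4) implies

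$$s(\hat x)\le12\Gamma_\tau\bar\delta(x),\qquad\xi(x)\le\xi(\hat x)+\frac{6n}\tau\bar\delta(x).\tag{6}$$

(i) Applying the PL inequality at $\hat x^k$ gives $e_k\le(6n/\tau+12\Gamma_\tau/\mu)\,d_k$. This is the stated linear rate.

(ii) We have $F(\hat x^k)\le F(x^k)\le F(x^0)$, so the weak PL inequality applies at $\hat x^k$. By (6) and Jensen's inequality,

$$e_k\le\frac{6n}\tau d_k+\sqrt{12\Gamma_\tau d_k/\rho}.$$

So either $d_k\ge\tau e_k/(12n)$ or $d_k\ge\rho e_k^2/(48\Gamma_\tau)$. In the first case $\log e_k$ drops by at least $\tau/(12n)$. In the second, $1/e_k$ grows by at least $\rho/(48\Gamma_\tau)$.

For the stated $K$, the first case occurs at least $(12n/\tau)\log(\xi_0/\epsilon)$ times or the second at least $48\Gamma_\tau/(\rho\epsilon)$ times. Since $e_k$ is nonincreasing, either alternative gives $e_K\le\epsilon$.

(iii) Take expectations in the first inequality of (6), sum over $k$, and use $\sum_kd_k\le\xi_0$. $\square$

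### A.2 Proof of Theorem 6

**The instance.** Take $\gamma$ from Lemma 9. Put $P:=\sum_i|\gamma_i|^{2/3}$ and $W:=\|\gamma\|P^{3/2}$, so that

$$W\ge\Gamma/12\ge32n\mu.$$

By reflecting coordinates we may assume $\gamma\ge0$. If $\gamma_i=0$, set $g_i(x_i)=\mu x_i^2/2$ and $x_i^0=0$. Such coordinates never move, and we omit them below. Define

$$w_i:=\frac{\gamma_i}{\|\gamma\|}+\frac{\gamma_i^{1/3}}{\sqrt P},\qquad a:=\langle\gamma,w\rangle,\qquad b_i:=\frac{a\gamma_i}{w_i},\qquad G_i:=b_i+\mu,$$

and

$$f(x):=-\tfrac12\langle\gamma,x\rangle^2,\qquad g(x):=\tfrac12\sum_iG_ix_i^2,\qquad x^0:=v,\quad v_i:=\gamma_i/G_i.$$

Condition (1) holds because $\gamma\gamma^\top\preceq M$. Since $\sum_i\gamma_i^2/b_i=1$, the Cauchy–Schwarz inequality gives $\langle\gamma,x\rangle^2\le\sum_ib_ix_i^2$. So $F$ is $\mu$-strongly convex with minimum 0, and hence strongly PL with parameter $\mu$.

**Two estimates.** The vector $w$ is a sum of two nonnegative unit vectors. This gives $a\ge\|\gamma\|$ and $\|w\|^2=2a/\|\gamma\|$. Put $\eta:=1-\langle\gamma,v\rangle$. Then $F(v)=\eta(1-\eta)/2$, and

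$$0<\eta=\mu\sum_i\frac{\gamma_i^2}{b_iG_i}\le\frac{\mu\|w\|^2}{a^2}=\frac{2\mu}{a\|\gamma\|}\le\frac{8\mu}L\le\frac12.\tag{7}$$

Next, $b_i\le a\sqrt P\,\gamma_i^{2/3}$ and $n\mu\le W\le aP^{3/2}$, so $\sum_iG_i\le2aP^{3/2}$. Hölder's inequality and (7) give

$$\Big(\sum_i\sqrt{G_i}\,v_i\Big)^2=\Big(\sum_i\frac{\gamma_i}{\sqrt{G_i}}\Big)^2\ge\frac{P^3}{\sum_iG_i}\ge\frac{P^{3/2}}{2a}\ge\frac{W\eta}{4\mu}.\tag{8}$$

**The dynamics.** Fix the blocks and weights used by a run. An updated coordinate becomes

$$x_i^+=\frac{h_ix_i+G_i\langle\gamma,x\rangle v_i}{h_i+G_i}.\tag{9}$$

Each iteration is therefore a linear map with nonnegative entries. For $u=x^+-x$, the updated coordinates satisfy $\nabla_iF(x)=-(h_i+G_i)u_i$. Since $f$ is concave,

$$F(x)-F(x^+)\ge\tfrac12\sum_iG_iu_i^2.\tag{10}$$

Both (9) and (10) remain valid for $h_i=0$.

Let $k_0:=\lfloor W/(32\mu\tau)\rfloor\ge1$. We claim that any composition of at most $k_0$ of these maps sends $v$ to a vector that is at least $v/2$.

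Let $x$ be the image of $v$ under such a composition, and put $t=\langle\gamma,x\rangle$. Append one step that updates all coordinates with $h_i=0$. It ends at $tv$. The resulting path from $v$ to $tv$ has at most $k_0\tau+n\le W/(16\mu)$ single-coordinate updates. By Cauchy–Schwarz over these updates and (10),

$$(1-t)^2\Big(\sum_i\sqrt{G_i}\,v_i\Big)^2\le\frac W{16\mu}\cdot2F(v)\le\frac{W\eta}{16\mu}.$$

By (8), $t\ge1/2$. The same holds at every intermediate point of the composition, so the claim follows from (9) by induction.

**Conclusion.** The maps are linear and preserve order, so the claim gives $x^K\ge2^{-\lceil K/k_0\rceil}v$. Formula (9) also gives $x^K\ge(1-\eta)^Kv$.

If $x\ge\beta v$ with $\beta\ge0$, then $\langle\gamma,x\rangle\ge\beta(1-\eta)$. Using $\langle\gamma,x\rangle^2\le(1-\eta)\sum_iG_ix_i^2$, we get

$$F(x)\ge\frac{\eta\,\langle\gamma,x\rangle^2}{2(1-\eta)}\ge\beta^2F(v).$$

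Since $k_0\ge\Gamma/(768\mu\tau)$ and $768\log4<1100$, the two lower bounds on $x^K$ and (7) yield

$$\frac{F(x^K)}{F(v)}\ge\max\Big\{\tfrac14e^{-1100\mu\tau K/\Gamma},\ e^{-32\mu K/L}\Big\}.\qquad\square$$

### A.3 Proof of Theorem 8

We group the coordinates by the size of $M_{ii}$ and place an independent copy of the function from Lemma 10 on each group. Let $C_0,C_1$ be the constants of that lemma, and put $C_2:=4C_0C_1$. By (3), $\kappa\ge C$. We take $C$ large, which also makes $n$ large.

**Groups.** For $q\ge0$ let

$$I_q:=\{i:\ 4^{-q-1}L<M_{ii}\le4^{-q}L\}.$$

Reserve $\lfloor|I_0|/2\rfloor$ coordinates of $I_0$. Let $N_q$ be the number of unreserved coordinates in $I_q$. Then $\sum_qN_q2^{-q}L\ge\Gamma/2$. Set

$$R_q:=2^q,\qquad T_q:=\Big\lfloor\frac\kappa{C_2R_q}\Big\rfloor,\qquad m_q:=\lceil4096R_q^2\log n\rceil.$$

Discard the groups with $T_q<4$. They contribute at most $4C_2n\mu\le\Gamma/8$ to the sum above. Also discard the groups with $N_q<\kappa\log n$. They contribute at most $2\kappa L\log n$, which is at most $\Gamma/8$ because $\Gamma\ge|I_0|L/2$.

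There remain $J\le\log_2\kappa$ groups, each with $N_q\ge\max\{4T_q,512\}$. From now on, sums run over these groups. Put $Z_q:=\lfloor T_q/4\rfloor\lfloor N_q/512\rfloor$. Then

$$Z:=\sum_qZ_q\ge\sum_q\frac{N_q2^{-q}\kappa}{2^{14}C_2}\ge\frac\Gamma{2^{16}C_2\,\mu}.\tag{11}$$

**The instance.** For each group take an independent function $\Phi_q(y,w)$ from Lemma 10, with parameters $R_q,T_q,N_q,m_q$. Its $y$-variables are the unreserved coordinates of $I_q$. Its $w$-variables are reserved coordinates, chosen disjointly for different groups. There are enough of these, because $R_q\le\kappa$ and hence $\sum_qT_qm_q=O(\kappa^2\log n)$.

Multiply $\Phi_q$ by $L/(4C_0R_q)$. When the conclusions of Lemma 10 hold, its curvature is then bounded by $L/4$ on the $w$-variables and by $4^{-q-1}L$ on the $y$-variables. Its PL parameter is at least $L/(C_2R_qT_q)\ge\mu$.

Rescale this component and its box as in Section 6.2, so that its value at 0 is $Z_q/Z$. The scale factor is not random. Let $f$ be the sum of the components. Let $\mathcal B$ be the product of their boxes, with $[-1,1]$ for each unused coordinate.

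Both $s$ and $\xi$ add over components. So $F$ satisfies Assumption 1, is strongly PL with parameter $\mu$, and has $\xi(0)=1$.

**Counting queries.** A partial derivative of $f$ requires a query to at most one component. A value of $f$ requires one query to each. We also count $\bar x$ as a query to each component. The total is at most $Q_1+J(Q_0+1)$. By (11) and $\Gamma/\mu\ge\kappa\ge C$, this is at most $Z/4$ for small $c$ and large $C$.

Conditionally on the other components, the queries to component $q$ form a randomized algorithm for it. By Lemma 10 and a union bound, conclusions (a)–(c) hold for all components with probability at least $1-1/n\ge0.9$.

The components that receive more than $Z_q$ queries have total initial gap at most $1/4$. By (c), each of the others retains more than $3/4$ of its initial gap at $\bar x$. Hence $\xi(\bar x)\ge9/16$.

Thus, with probability at least $0.9$ over the instance and the algorithm, the instance is valid and the algorithm fails. By averaging, some fixed valid instance makes it fail with probability at least $0.9$. $\square$

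## B Technical Lemmas

### B.1 A rank-one minorant

**Lemma 9.** *For every $M\succ0$ there is $\gamma\in\mathbb R^n$ with*

$$\gamma\gamma^\top\preceq M,\qquad\|\gamma\|^2\ge\frac L4,\qquad\|\gamma\|\Big(\sum_i|\gamma_i|^{2/3}\Big)^{3/2}\ge\frac\Gamma{12}.$$

*Proof.* Write $P(x):=\sum_i|x_i|^{2/3}$. Let $p$ range over positive probability vectors and $X$ over positive semidefinite matrices of trace 1. Put $c_i(X):=(M^{1/2}XM^{1/2})_{ii}$. Then

$$\frac{\Gamma^2}L=\inf_p\lambda_{\max}\big(M^{1/2}\operatorname{diag}(p)^{-2}M^{1/2}\big)=\inf_p\max_X\sum_i\frac{c_i(X)}{p_i^2}=\max_X\Big(\sum_ic_i(X)^{1/3}\Big)^3.$$

The first equality restates Definition 3. The last uses Sion's minimax theorem and then Hölder's inequality. Sion's theorem applies because the sum is convex in $p$ and linear in $X$, and $X$ ranges over a compact convex set.

Take a maximizer $X$ and draw $\zeta\sim\mathcal N(0,X)$. The absolute moment of order $2/3$ of a standard normal variable is $0.802\ldots$. Therefore

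$$\mathbf E\,P(M^{1/2}\zeta)\ge0.8\,(\Gamma^2/L)^{1/3},\qquad\mathbf E\|\zeta\|^{2/3}\le1.$$

By homogeneity, there is a unit vector $e$ such that $\beta:=M^{1/2}e$ has $P(\beta)\ge0.8\,(\Gamma^2/L)^{1/3}$.

Let $\alpha$ be a top eigenvector of $M$ with $\|\alpha\|^2=L$ and $\langle\alpha,\beta\rangle\ge0$. Both $\alpha$ and $\alpha':=(\alpha+\beta)/2$ lie in the image of the unit ball under $M^{1/2}$, and both have squared norm at least $L/4$. So both satisfy the first two requirements.

Subadditivity of $P$ gives $P(\beta)\le2^{2/3}P(\alpha')+P(\alpha)$. Hence one of the two vectors has

$$P^{3/2}\ge(0.8/2.6)^{3/2}\,\Gamma/\sqrt L\ge\Gamma/(6\sqrt L).$$

Take this vector as $\gamma$. $\square$

### B.2 A chain with two scales

**Lemma 10.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $R\ge1$, and let $T\ge4$, $N\ge\max\{4T,512\}$ and $m\ge1$ be integers. There are a box $\mathcal B\ni0$ in $\mathbb R^N\times\mathbb R^{Tm}$ and a random smooth function $\Phi(y,w)$ whose value $\Phi(0)>0$ is not random.*

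*Consider any randomized algorithm whose queries each return the value and one partial derivative of $\Phi$ at a point. Outside an event of probability at most*

$$3Te^{-N/1000}+NT^2e^{-m/(512R^2)},$$

*the following hold.*

*(a) Everywhere, $\nabla^2\Phi$ lies between $\pm C_0\operatorname{diag}(R^{-1}I_N,\ R\,I_{Tm})$.*

*(b) $\Phi+\iota_{\mathcal B}$ has minimum 0 and is strongly PL with parameter $1/(C_1T)$.*

*(c) $\Phi+\iota_{\mathcal B}>\frac34\Phi(0)$ at each of the first $\lfloor T/4\rfloor\lfloor N/512\rfloor$ query points.*

*Proof.* **Construction.** Write $w=(w_1,\dots,w_T)$ with $w_j\in\mathbb R^m$, and let

$$\mathcal B:=\{\|y\|_\infty\le N^{-1/2},\ \|w\|_\infty\le m^{-1/2}\}.$$

For $j\in[T]$, independently draw $\sigma_j\sim\mathcal N(0,I_N/N)$ and $\theta_j$ uniform on $\{\pm m^{-1/2}\}^m$.

Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For a scalar or vector $v$, put $\varphi(v):=1-\psi(\|v\|)$. The gradient and Hessian of $\varphi$ are bounded independently of the dimension. Define

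$$\chi(z):=\psi(4z-1),\qquad A(z):=\int_z^1\psi(8R|r|)\,dr,$$

$$B(r):=(1+r)\varphi(4r),\qquad\pi(t):=t\,\varphi\big(t/(2R)\big).$$

We use the following properties.

- $\chi(z)=0$ for $z\le1/2$, and $\chi(z)=1$ for $z\ge3/4$.
- $A$ is constant for $|z|\le1/(8R)$, and $A'=-1$ for $|z|\ge1/(4R)$. Also $-1\le A'\le0$, $A''=O(R)$ and $A(0)\ge3/4$.
- $B\ge0$, $B'(r)=1$ for $|r|\le1/4$, and $B(r)=0$ for $|r|\ge1/2$.
- $\pi(t)=t$ for $|t|\le2$. Also $\pi=O(R)$, $\pi'=O(1)$ and $\pi''=O(1/R)$.

Set $t_j:=\langle\sigma_j,y\rangle$ and $z_j:=\varphi(w_j)\langle\theta_j,w_j\rangle$, with $z_0:=1$ and $z_{T+1}:=0$. Let $C_*:=6+6\max|\chi'|+\max|B'|$, and define

$$\begin{aligned}\Phi:=\sum_{j=1}^T\Big[\,&C_*A(z_j)+\chi(z_{j+1})(1-z_j)\\&-\chi(z_{j-1})\big(1-\chi(z_j)\big)\big(2+\pi(t_j)\big)\\&-\tfrac1R\,\chi(z_{j-1})\,B(Rz_j)\,\psi(4t_j)\,\varphi(y)\Big].\end{aligned}\tag{12}$$

Then $\Phi(0)=TC_*A(0)-2>0$.

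The first term pushes $z_j$ towards 1, except on a plateau of width about $1/R$. The second keeps the $z_j$ in order. Once $z_{j-1}$ is large, the third pulls $y$ in the direction $\sigma_j$. When $y$ has followed, the fourth carries $z_j$ across the plateau. Because the plateau is short, the fourth term needs amplitude only $1/R$, which keeps the curvature in $y$ small.

**A good event.** Let $\Sigma$ be the matrix with columns $\sigma_j$. We use two Gaussian tail bounds [4], valid for $r>0$:

$$\operatorname{Prob}\big(\|\Sigma\|>1+\sqrt{T/N}+r\big)\le e^{-Nr^2/2},$$

$$\operatorname{Prob}\big(\|\sigma_j\|_1/\sqrt N<\sqrt{2/\pi}-r\big)\le e^{-Nr^2/2}.$$

Outside an event of probability at most $2Te^{-N/1000}$, they give

$$\|\Sigma\|\le2,\qquad\|\sigma_j\|_1\ge\tfrac34\sqrt N\quad\text{for all }j.\tag{13}$$

We prove (a) and (b) under (13).

**Proof of (a).** Differentiate twice along a line with direction $b$ in $y$ and $a_j$ in $w_j$. We have

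$$|z_j|\le2,\qquad\dot z_j=O(\|a_j\|),\qquad\ddot z_j=O(\|a_j\|^2),\qquad\sum_j\dot t_j^2\le4\|b\|^2.$$

Put $\alpha_j:=\|a_{j-1}\|+\|a_j\|+\|a_{j+1}\|$, with $a_0=a_{T+1}=0$. The first three terms of summand $j$ have second derivative

$$O\big(R\alpha_j^2+\alpha_j|\dot t_j|+\dot t_j^2/R\big)=O\big(R\alpha_j^2+\dot t_j^2/R\big).$$

The fourth term is $1/R$ times a product of four bounded factors. Each factor has first derivative $O(R\alpha_j+\|b\|)$ and second derivative $O((R\alpha_j+\|b\|)^2)$. So this term has second derivative $O(R\alpha_j^2+\|b\|^2/R)$.

The fourth term vanishes near the point unless $\|y\|\le2$ and $t_j\ge1/4$. By (13), this happens for at most 256 indices $j$. Summing over $j$ gives

$$|\ddot\Phi|=O\Big(R\sum_j\|a_j\|^2+\|b\|^2/R\Big),$$

which is (a).

**Proof of (b).** On $\mathcal B$ we have $\|y\|\le1$ and $\|w_j\|\le1$. So the cutoffs $\varphi(y)$ and $\varphi(w_j)$ equal 1 and have zero gradient. Also $|z_j|\le1$ and $|t_j|\le2$.

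Let $H(z,t)$ denote expression (12) on $[-1,1]^T\times[-2,2]^T$, with $\varphi(y)=1$ and $\pi(t_j)=t_j$. Put $D_j:=-\partial H/\partial z_j$. Dropping the nonnegative contribution of summand $j+1$ gives

$$\begin{aligned}D_j\ge{}&-C_*A'(z_j)+\chi(z_{j+1})+\chi(z_{j-1})B'(Rz_j)\psi(4t_j)\\&-\chi'(z_j)\big[1-z_{j-1}+\chi(z_{j-1})(2+t_j)\big].\end{aligned}$$

The last bracket is at most 6. By the choice of $C_*$,

$$D_j\ge\begin{cases}1,&|z_j|\ge1/(4R),\\ \chi(z_{j+1})+\chi(z_{j-1})\psi(4t_j),&|z_j|<1/(4R).\end{cases}\tag{14}$$

So $H$ is nonincreasing in each $z_j$. It vanishes at $z=\mathbf 1$, which is attained in $\mathcal B$ at $w_j=\theta_j$. Since $A(z)\le1-z$ and the last two terms of (12) are nonpositive here,

$$0\le H\le(C_*+1)\sum_j(1-z_j).\tag{15}$$

Take any $\nu\in\nabla\Phi+\partial\iota_{\mathcal B}$ at a point of $\mathcal B$, with blocks $\nu_y,\nu_1,\dots,\nu_T$. Since $\theta_j$ is a feasible value of $w_j$, we have $\langle\nu_j,w_j-\theta_j\rangle\ge D_j(1-z_j)$. Also $\|w_j-\theta_j\|^2\le2(1-z_j)$. Hence

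$$\|\nu_j\|^2\ge D_j^2(1-z_j)/2.\tag{16}$$

We distinguish three cases.

*Case 1: all $z_j\ge3/4$.* Then (14) and (16) give $\|\nu\|^2\ge\frac12\sum_j(1-z_j)$.

*Case 2: some $j$ has $z_j<3/4$ and $D_j\ge1$.* Then (16) gives $\|\nu\|^2\ge1/8$.

*Case 3: neither of the above.* Let $k$ be the first index with $z_k<3/4$. By (14), $z_j<3/4$ now implies both $|z_j|<1/(4R)$ and $z_{j+1}<3/4$. So $|z_j|<1/4$ for all $j\ge k$. Since $\chi(z_{k-1})=1$, inequality (14) also gives $t_k<1/2$. We have

$$-\frac{\partial H}{\partial t_j}=\chi(z_{j-1})\Big[1-\chi(z_j)+\tfrac4RB(Rz_j)\psi'(4t_j)\Big].$$

This vanishes for $j\ne k$ and is at least 1 for $j=k$. The point $y':=\operatorname{sign}(\sigma_k)/\sqrt N$ is feasible, so by (13),

$$\langle\nu_y,y-y'\rangle\ge\langle\sigma_k,y'\rangle-t_k\ge\tfrac14.$$

As $\|y-y'\|\le2$, we get $\|\nu\|^2\ge1/64$.

Since $\sum_j(1-z_j)\le2T$, all three cases give $\|\nu\|^2\ge\sum_j(1-z_j)/(128T)$. With (15), this proves (b) for $C_1=256(C_*+1)$.

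**Proof of (c).** Call a point *$k$-blind* if both of the following hold:

- $|z_j|<1/(8R)$ for all $j\ge k$;
- $\|y\|>2$ or $t_k<1/4$.

The $k$-blind points form an open set. On this set, $\Phi$ equals the function $\Phi^{(k)}$ obtained from (12) by setting $z_j=0$ for $j\ge k$ and deleting the fourth term of summand $k$.

The function $\Phi^{(k)}$ depends only on $(\sigma_j,\theta_j)_{j<k}$ and $\sigma_k$, and $\sigma_k$ enters only through $t_k$. So the answer to a query involves at most two linear measurements of $\sigma_k$: the number $\langle\sigma_k,y\rangle$ and one entry of $\sigma_k$.

Fix the algorithm's random seed. Divide its queries into $\lfloor T/4\rfloor$ rounds of $r:=\lfloor N/512\rfloor$ queries each. Consider the simulated run in which round $k$ is answered using $\Phi^{(k)}$. We show that, with high probability, every query in round $k$ is $k$-blind. These estimates do not condition on (13).

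A simulated query in round $k$ is independent of $\theta_j$ for $j\ge k$. Moreover, $z_j=0$ unless $\|w_j\|\le2$. Hoeffding's inequality therefore gives

$$\operatorname{Prob}\big(|z_j|\ge1/(8R)\big)\le2e^{-m/(512R^2)}.$$

The union over all queries and indices has probability at most $NT^2e^{-m/(512R^2)}$.

Next, condition on $(\sigma_j,\theta_j)_{j<k}$, which determines the earlier rounds. Round $k$ makes at most $2r$ linear measurements of $\sigma_k$, each chosen from the results of the previous ones. Orthonormalize the measurement vectors in order, and pad the list to $2r$ vectors. Given the earlier results, the inner product of $\sigma_k$ with the next orthonormal vector is $\mathcal N(0,1/N)$.

Let $\Pi$ be the projection onto the span of these vectors. Then $N\|\Pi\sigma_k\|^2$ is chi-squared with $2r$ degrees of freedom, so $\mathbf E\exp(N\|\Pi\sigma_k\|^2/4)=2^r$. By Markov's inequality,

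$$\operatorname{Prob}\big(\|\Pi\sigma_k\|\ge1/8\big)\le2^re^{-N/256}\le e^{-N/512}.$$

Every $y$ queried in round $k$ lies in this span. Outside the last event, $\|y\|\le2$ therefore implies $t_k<1/4$.

Hence, outside an event of the probability stated in the lemma, (13) holds and every simulated query in each round $k$ is $k$-blind. By induction over the queries, the real run then coincides with the simulated one.

Finally, consider a $k$-blind point of $\mathcal B$ with $k\le T/4$. Raising $z_1,\dots,z_{k-1}$ to 1 can only decrease $H$. Since $C_*A(0)\ge4$,

$$\Phi\ge(T-k+1)C_*A(0)-4\ge\tfrac34TC_*A(0)>\tfrac34\Phi(0).$$

Outside $\mathcal B$, the function $\Phi+\iota_{\mathcal B}$ is infinite. This proves (c). $\square$
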